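# Inertial proximal alternating minimization beyond the Kurdyka-Łojasiewicz inequality: a sharp curvature criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inertial proximal alternating minimization for $L(x,y)=f(x)+R(x,y)+g(y)$ in finite dimensions. Here $f$ and $g$ are lower semicontinuous, $\nabla R$ is locally Lipschitz, $L$ is bounded below, and the parameters obey the usual bounds. Convergence of the iterates is normally derived from the Kurdyka-Łojasiewicz (KL) inequality. We prove that this inequality is needed only for those subgradients that fail to support the sublevel set approximately, on a scale set by the distance to the limiting sublevel set. If this restricted KL property holds at one cluster point, then the iterates have finite length and converge to a critical point.

We deduce a criterion in which no KL inequality appears. Suppose that near a cluster point $z^*$ the function $L$ is Lipschitz, has no critical point above the level $L(z^*)$, and does not exceed this level on a $C^1$ manifold $\Sigma$ through $z^*$. If the concave curvature of the higher level sets is at most $\omega(\operatorname{dist}(\cdot,\Sigma))$, with $\omega$ nonincreasing and $\int_0^1\omega<\infty$, then the iterates converge. The integral condition is exact. For every nonincreasing $\omega$ that violates it, we construct a $C^\infty$ function of two variables that satisfies the other hypotheses and on which the iterates accumulate on a whole segment.

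**Keywords:** nonconvex nonsmooth optimization; proximal alternating minimization; inertial; Kurdyka-Łojasiewicz inequality; curvature of level sets; finite length

## 1 Introduction

Many models in imaging, statistics and learning lead to a problem of the form

$$\min_{x\in\mathbb R^n,\ y\in\mathbb R^m} L(x,y)=f(x)+R(x,y)+g(y), \tag{1}$$

where $R$ is smooth, while $f$ and $g$ need be neither smooth nor convex. In this paper, we ask which property of $L$ makes the iterates of a descent method for (1) converge.

Attouch, Bolte, Redont and Soubeyran [2] analyzed proximal alternating minimization for (1). Zhang and He [1] added inertial terms in the spirit of [3] and obtained the algorithm

$$x_{k+1}\in\operatorname*{argmin}_{x}\Big\{L(x,y_k)+\frac1{2\lambda_k}\|x-x_k\|^2+\alpha_k\langle x,x_k-x_{k-1}\rangle\Big\}, \tag{2}$$

$$y_{k+1}\in\operatorname*{argmin}_{y}\Big\{L(x_{k+1},y)+\frac1{2\mu_k}\|y-y_k\|^2+\beta_k\langle y,y_k-y_{k-1}\rangle\Big\}. \tag{3}$$

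They proved that bounded sequences converge when an associated key function has the KL property. Hypotheses of this type also underlie [2, 4–7] and recent work such as [8, 9].

Some hypothesis is necessary, since bounded gradient curves of $C^\infty$ functions need not converge [12, 13]. On the other hand, the KL property can fail when the geometry is benign. Although semiconvex functions are listed among the KL functions in [1], even smooth convex functions on the plane need not be KL [10, 11].

Less is known without the KL property. For convex problems with quadratic coupling, the noninertial method converges [14]. Bounded steepest descent curves of quasiconvex functions, and more generally bounded self-contracted curves, have finite length [15–17]. So do bounded $\lambda$-curves in $\mathbb R^d$ with $\lambda<1/d$ [18]. The closest nonconvex result that we know concerns descent curves of nested planar sets whose reach is bounded below [19]. These results on curves do not cover (2)-(3), whose steps can be far from the direction of steepest descent.

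We use the following assumptions. They are those of [1], except that the inertial parameters may have either sign.

- (H1) $f:\mathbb R^n\to(-\infty,\infty]$ and $g:\mathbb R^m\to(-\infty,\infty]$ are proper and lower semicontinuous;
- (H2) $R$ is $C^1$, and $\nabla R$ is Lipschitz on every bounded set;
- (H3) $L$ is bounded below;
- (H4) $0<\lambda_-\le\lambda_k,\mu_k\le\lambda_+$;
- (H5) $|\alpha_k|,|\beta_k|\le\alpha$, where $2\alpha\lambda_+<1$.

Under these assumptions we prove three results about a sequence with a cluster point $z^*$.

First, the KL inequality at $z^*$ can be dropped for every subgradient that approximately supports its sublevel set, in the sense of Definition 2.2 (Theorem 3.1). This contains the convergence theorem of [1] and covers nonconvex functions that are not KL.

Second, suppose that near $z^*$ the function $L$ is Lipschitz, has no critical point above the level $L(z^*)$, and satisfies $L\le L(z^*)$ on a $C^1$ manifold $\Sigma\ni z^*$. The typical case is a manifold of minimizers. Then the iterates converge provided that the concave curvature of the higher level sets is at most $\omega(\operatorname{dist}(\cdot,\Sigma))$ for a nonincreasing function $\omega$ with

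$$\int_0^1\omega(t)\,dt<\infty$$

(Theorem 4.1). The curvature may blow up, the convex curvature is unrestricted, and no quantitative lower bound on the subgradients is required.

Third, this conclusion is false for every nonincreasing $\omega$ whose integral diverges (Theorem 4.2).

Section 2 contains the definitions and an inequality for finite families of affine functions. Section 3 proves convergence under the restricted KL property. Section 4 proves the curvature criterion and its sharpness, and Section 5 concludes.

## 2 Preliminaries

Let $F:\mathbb R^d\to(-\infty,\infty]$ be proper and lower semicontinuous. We write $[F\le t]$ for a sublevel set and $B(z,r)$ for an open ball. The Fréchet and limiting subdifferentials are denoted by $\hat\partial F\subset\partial F$; see [22]. A point $z$ is *critical* if $0\in\partial F(z)$. We use two standard rules.

- If $F=h\circ\Phi$, where $h$ is proper, lower semicontinuous and convex, $\Phi$ is $C^1$, and $D\Phi(z)$ is onto, then $\partial F(z)=D\Phi(z)^T\partial h(\Phi(z))$ [22, Exercise 10.7].
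- If $F$ is Lipschitz near a noncritical point $z$, then every normal to $[F\le F(z)]$ at $z$ is a nonnegative multiple of an element of $\partial F(z)$ [22, Proposition 10.3].

Given a reference point $\bar z\in\operatorname{dom}F$, we set

$$c=F(\bar z),\qquad S=[F\le c],\qquad \delta(z)=\operatorname{dist}(z,S)\le\|z-\bar z\|.$$

A *desingularizing function* is a continuous function $\varphi:[0,\eta)\to[0,\infty)$, $\eta>0$, such that $\varphi(0)=0$ and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$. We do not need concavity of $\varphi$.

**Definition 2.1** (KL property; see [2]) The function $F$ has the *KL property* at $\bar z$ if there are a neighborhood $U$ of $\bar z$ and a desingularizing function $\varphi$ such that

$$\varphi'(F(z)-c)\,\|v\|\ge1 \tag{4}$$

whenever $z\in U$, $c<F(z)<c+\eta$ and $v\in\partial F(z)$.

**Definition 2.2** (Restricted KL property) Let $0<\varepsilon\le\frac12$ and $c<F(z)<\infty$. A vector $v$ is *$\varepsilon$-supporting at $z$* if $v\ne0$ and

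$$\langle v,w-z\rangle\le\varepsilon\|v\|\|w-z\|\quad\text{whenever } F(w)<F(z)\text{ and }\|w-z\|\le\delta(z)/\varepsilon. \tag{5}$$

The function $F$ has the *restricted KL property of order $\varepsilon$* at $\bar z$ if there are a neighborhood $U$ of $\bar z$ and a desingularizing function $\varphi$ such that (4) holds whenever $z\in U$, $c<F(z)<c+\eta$, and $v\in\hat\partial F(z)$ is not $\varepsilon$-supporting at $z$.

The inequality in (5) is modeled on those that define subsmooth and super-regular sets [20, 21]. Here it is imposed only on a ball that shrinks as $z$ approaches $S$. Moreover, the choice between (4) and (5) may vary from one subgradient to another.

**Lemma 2.1** *In each of the following cases, $F$ has the restricted KL property of every order at $\bar z$:*

- (i) *$F$ has the KL property at $\bar z$;*
- (ii) *$F=h\circ\Phi$, where $h$ is proper, lower semicontinuous and convex, $\Phi$ is $C^1$, and $D\Phi(\bar z)$ is onto;*
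- (iii) *$F=\sum_{i=1}^N\gamma_ih_i$, where the $\gamma_i$ are positive $C^1$ functions and the $h_i:\mathbb R^d\to[0,\infty)$ are convex and vanish at $\bar z$.*

*Proof* Case (i) is clear. In the other cases we show that every $v\in\hat\partial F(z)$ is $\varepsilon$-supporting when $F(z)>c$ and $z$ is close to $\bar z$. The points $w$ in (5) are then also close to $\bar z$.

In case (ii), $v=D\Phi(z)^Tu$ with $u\in\partial h(\Phi(z))$. We have $u\ne0$ because $F(z)>c$, and $\|u\|\le C\|v\|$ by surjectivity. Convexity gives $\langle u,\Phi(w)-\Phi(z)\rangle<0$. Hence $\langle v,w-z\rangle\le o(1)\|v\|\|w-z\|$ as $z\to\bar z$.

In case (iii), consider the convex function $\Psi=\sum_i\gamma_i(z)h_i$. The vector $u=v-\sum_ih_i(z)\nabla\gamma_i(z)$ belongs to $\partial\Psi(z)$, and $\|u-v\|\le CF(z)$. Since $\Psi$ vanishes on $S$, we have $\|u\|\ge F(z)/\delta(z)$. Also $\Psi(w)\le(1+C\|w-z\|)F(w)$, so $\langle u,w-z\rangle\le CF(z)\|w-z\|$. Therefore

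$$\langle v,w-z\rangle\le2CF(z)\|w-z\|,\qquad \|v\|\ge F(z)\big(\delta(z)^{-1}-C\big),$$

which gives (5) when $\delta(z)$ is small. □

**Definition 2.3** (Concave curvature) Let $F$ be Lipschitz near a noncritical point $z$. The *concave curvature* $\kappa_F(z)\in[0,\infty]$ is the infimum of all $\kappa\ge0$ such that

$$\langle v,q-p\rangle\le\frac\kappa2\|v\|\|q-p\|^2 \tag{6}$$

for all $p,q$ near $z$ with $F(q)\le F(p)$ and all $v\in\partial F(p)$.

If $F$ is $C^2$ near $z$, this is the negative part of the least principal curvature of the level set:

$$\kappa_F(z)=\max\Big\{0,\ \max_{\|e\|=1,\ e\perp\nabla F(z)}-\frac{\langle\nabla^2F(z)e,e\rangle}{\|\nabla F(z)\|}\Big\}. \tag{7}$$

Indeed, Taylor's formula bounds the left side of (6) by $-\frac12\langle\nabla^2F(z)(q-p),q-p\rangle+o(\|q-p\|^2)$. When that side is positive, $q-p$ is therefore asymptotically tangent to the level set. This gives one inequality in (7). The other follows by taking $p=z$ and $q$ on the level set.

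If $F+\frac\rho2\|\cdot\|^2$ is convex near $z$ for some $\rho\ge0$, then the subgradient inequality gives $\kappa_F(z)\le\rho/\operatorname{dist}(0,\partial F(z))$.

The next lemma will replace (4) at the supporting subgradients. The integral in its proof is an analogue of the mean width, which Manselli and Pucci [15] used to bound the length of steepest descent curves.

**Lemma 2.2** *For every integer $d\ge0$ and every $\tau>0$ there is $C_d(\tau)\ge1$ with the following property. For $1\le i\le N$, let $p_i,u_i\in\mathbb R^d$, $h_i\in\mathbb R$ and $r_i\ge0$, with $\|u_i\|\le1$. Set*

$$m_{ij}=r_i+h_i-h_j+\langle u_i,p_j-p_i\rangle.$$

*If $m_{ij}\le0$ for all $i<j$, then*

$$\sum_{i=1}^Nr_i\le\tau\sum_{i=1}^{N-1}\|p_{i+1}-p_i\|+C_d(\tau)\max_{i,j}m_{ij}. \tag{8}$$

*Proof* We use induction on $d$. If $d=0$, then $r_i\le h_{i+1}-h_i$ for $i<N$, so $\sum_ir_i\le m_{N1}$.

Let $d\ge1$, and put

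$$\tau'=\tau/3,\qquad C'=C_{d-1}(\tau'),\qquad \theta=\tau'/(2C'),\qquad \Lambda=(C'+1)/\tau'.$$

Write $\ell_j=\sum_{i<j}\|p_{i+1}-p_i\|$ and $E=\max_{i,j}m_{ij}$. For an interval of indices $I=\{k,\dots,l\}$, set

$$D(I)=\sum_{i\in I}r_i,\qquad \ell(I)=\ell_l-\ell_k,\qquad E(I)=\max_{i,j\in I}m_{ij}.$$

Note that $E(I)\ge m_{ii}=r_i\ge0$ for $i\in I$.

*Step 1: flat intervals.* Call $I$ *flat* if there are a unit vector $\nu$ and a number $\gamma$ with $|\langle\nu,u_i\rangle-\gamma|\le\theta$ for all $i\in I$. In this case, project the $p_i$ and $u_i$ onto $\nu^\perp$, and replace $h_i$ by $h_i-\gamma\langle\nu,p_i\rangle+\theta\ell_i$. The numbers $m_{ij}$ become

$$m'_{ij}=m_{ij}+(\gamma-\langle\nu,u_i\rangle)\langle\nu,p_j-p_i\rangle-\theta(\ell_j-\ell_i).$$

These are nonpositive for $i<j$, and they never exceed $E(I)+2\theta\ell(I)$. The induction hypothesis gives $D(I)\le2\tau'\ell(I)+C'E(I)$.

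Working from left to right, partition $\{1,\dots,N\}$ into shortest nonflat intervals, followed possibly by one flat interval. Each nonflat interval of the partition becomes flat when its last index is removed. Thus every interval of the partition satisfies

$$D(I)\le2\tau'\ell(I)+(C'+1)E(I). \tag{9}$$

If $\ell(I)\ge\Lambda E(I)$, this gives $D(I)\le\tau\ell(I)$. Call a nonflat interval of the partition *short* if $\ell(I)<\Lambda E(I)$. It remains to bound the sum of $E(I)$ over the short intervals.

*Step 2: a monotone potential.* Let $c_i=\langle u_i,p_i\rangle-h_i-r_i$ and $V=\operatorname{conv}\{u_1,\dots,u_N\}$. If $u=\sum_it_iu_i$ is a convex combination, then

$$\langle u,p_j\rangle-h_j=\sum_it_ic_i+\sum_it_im_{ij}. \tag{10}$$

For $u\in V$, let $G_{N+1}(u)$ be the minimum of $\sum_it_ic_i$ over all such representations of $u$, and define

$$G_k(u)=\max\Big\{G_{N+1}(u),\ \max_{j\ge k}\big(\langle u,p_j\rangle-h_j\big)\Big\}.$$

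These polyhedral functions are nonincreasing in $k$, and (10) shows that $G_1-G_{N+1}\le E$.

Suppose that the weights $t_i$ are supported in $I=\{k,\dots,l\}$. Then (10) and the sign condition give $G_{l+1}(u)\le\sum_it_ic_i$. Hence

$$G_k(u)-G_{l+1}(u)\ge\sum_it_im_{ij}\qquad\text{for every }j\in I. \tag{11}$$

*Step 3: short intervals.* Let $I=\{k,\dots,l\}$ be short, and choose $i^*,j^*\in I$ with $m_{i^*j^*}=E(I)$. For $i\in I$, the inequality $m_{i^*i}\le m_{i^*j^*}$ gives $h_i-h_{j^*}\ge-\ell(I)$. Therefore

$$m_{ij^*}\ge-2\ell(I)\ge-2\Lambda E(I).$$

Put $\zeta=1/(2+4\Lambda)$. By (11), we have $G_k-G_{l+1}\ge E(I)/2$ on the set

$$(1-\zeta)u_{i^*}+\zeta\operatorname{conv}\{u_i:i\in I\}.$$

Since $I$ is not flat, we can successively choose $d+1$ of these $u_i$ so that each one after the first has distance greater than $\theta$ from the affine hull of its predecessors. The displayed set thus has volume at least $(\zeta\theta)^d/d!$. Integrating over $V$ and telescoping, we obtain

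$$\frac{(\zeta\theta)^d}{2\,d!}\sum_{I\text{ short}}E(I)\le\int_V(G_1-G_{N+1})\le2^dE.$$

Together with (9), this proves (8) with $C_d(\tau)=(C'+1)\big(1+2^{d+1}d!\,(\zeta\theta)^{-d}\big)$. □

## 3 The convergence of the algorithm

Throughout this section we assume (H1)-(H5). Let $d=n+m$, and let $z_k=(x_k,y_k)$ be generated by (2)-(3) from points $z_{-1},z_0$ with $L(z_0)<\infty$. The subproblems have solutions, because their objectives are proper, lower semicontinuous and coercive. We write

$$s_k=\|z_k-z_{k-1}\|,\qquad e_k=s_k+s_{k-1},\qquad \ell(i,j)=\sum_{k=i+1}^js_k.$$

The proof has three parts. We first bound the steps by distances to sublevel sets, then estimate each such distance, and finally sum the estimates one scale at a time.

### 3.1 Sufficient decrease and a lower estimate for $L$

As in [1], we use the values of a key function,

$$H_k=L(z_k)+\frac\alpha2s_k^2.$$

The first lemma is essentially [1, Lemma 3.2].

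**Lemma 3.1** *With $a=\frac1{2\lambda_+}-\alpha>0$, we have*

$$H_{k+1}+as_{k+1}^2\le H_k. \tag{12}$$

*In particular, $\{H_k\}$ converges and $s_k\to0$.*

*Proof* Compare $x_{k+1}$ with $x_k$ in (2), compare $y_{k+1}$ with $y_k$ in (3), and add. This gives

$$L(z_{k+1})+\frac1{2\lambda_+}s_{k+1}^2\le L(z_k)+\alpha s_ks_{k+1}. \tag{13}$$

Now use $2s_ks_{k+1}\le s_k^2+s_{k+1}^2$ and (H3). □

**Lemma 3.2** *For every bounded set $\mathcal B\subset\mathbb R^d$ there is $b>0$ such that*

$$H_k\le L(w)+b\,(e_k+\|w-z_k\|)^2 \tag{14}$$

*whenever $k\ge1$ and $z_{k-1},z_k,w\in\mathcal B$.*

*Proof* Let $w=(u,v)\in\operatorname{dom}L$ and $t=e_k+\|w-z_k\|$. The minimality of $x_k$ and $y_k$ gives

$$f(x_k)-f(u)\le R(u,y_{k-1})-R(x_k,y_{k-1})+\Big(\frac1{2\lambda_-}+\alpha\Big)t^2,$$

$$g(y_k)-g(v)\le R(x_k,v)-R(x_k,y_k)+\Big(\frac1{2\lambda_-}+\alpha\Big)t^2.$$

Consequently,

$$L(z_k)-L(w)\le\big[R(u,y_{k-1})-R(x_k,y_{k-1})+R(x_k,v)-R(u,v)\big]+\Big(\frac1{\lambda_-}+2\alpha\Big)t^2.$$

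Let $\ell_R$ be a Lipschitz constant of $\nabla R$ on a product of balls containing $\mathcal B$. The bracket is at most $\ell_R\|u-x_k\|\|v-y_{k-1}\|\le\ell_Rt^2$. So we can take $b=\ell_R+1/\lambda_-+3\alpha$. □

From now on, $z^*$ is a cluster point of $\{z_k\}$, and $b$ is the constant of Lemma 3.2 for $\mathcal B=B(z^*,1)$. We define $c$, $S$ and $\delta$ as in Section 2, with $F=L$ and $\bar z=z^*$, and put

$$\Theta=\sqrt{b/a},\qquad S_j=[L\le H_j].$$

The closed sets $S_j$ decrease with $j$, and $z_k\in S_j$ for all $k\ge j$.

**Lemma 3.3** *We have $H_k\downarrow c$, and $z^*$ is a critical point of $L$. Moreover, if $1\le i<j$, $z_i\in B(z^*,\frac12)$ and $s_i\le\frac12$, then*

$$\ell(i,j)\le\Theta\sqrt{j-i}\,\big(e_i+\operatorname{dist}(z_i,S_j)\big). \tag{15}$$

*Proof* Pass to the limit in (14) along a subsequence that tends to $z^*$. With lower semicontinuity, this gives

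$$L(z^*)\le\lim_kH_k\le L(w)+b\|w-z^*\|^2\qquad\text{for }w\in B(z^*,1).$$

Hence $\lim_kH_k=c$ and $0\in\hat\partial L(z^*)$.

Let $w$ be a point of $S_j$ nearest to $z_i$. Since $z^*\in S_j$, we have $w\in B(z^*,1)$. By (12) and (14),

$$a\sum_{k=i+1}^js_k^2\le H_i-H_j\le H_i-L(w)\le b\,(e_i+\|w-z_i\|)^2.$$

The Cauchy-Schwarz inequality now yields (15). □

### 3.2 Distance estimate for the sublevel sets

Suppose that $L$ has the restricted KL property of order $\varepsilon$ at $z^*$, with data $U,\eta,\varphi$. Fix $\varrho\in(0,\frac12]$ such that $B(z^*,2\varrho)\subset U$.

For KL functions, $\varphi$ controls the distances between sublevel sets [10]. Under the restricted property, either this control persists or the lower sublevel set can be locally cut off by an approximate hyperplane.

**Lemma 3.4** *Let $z\in B(z^*,\varrho)$, $c\le t\le t'<c+\eta$ and $L(z)\le t'$. Put $r=\operatorname{dist}(z,[L\le t])$. Then at least one of the following holds:*

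- (i) *$r\le4\big(\varphi(t'-c)-\varphi(t-c)\big)$;*
- (ii) *there is a unit vector $u$ such that*

$$\frac r8+\langle u,w-z\rangle\le\varepsilon\|w-z\|\quad\text{for all }w\in[L\le t]\text{ with }\|w-z\|\le\frac{\delta(z)}{4\varepsilon}. \tag{16}$$

*Proof* We may assume that $r>0$. Note that $r\le\delta(z)<\varrho$. The function

$$\psi(\rho)=\min\{L(w):\|w-z\|\le\rho\}$$

is nonincreasing, and $t<\psi(\rho)\le t'$ for $0\le\rho<r$.

Let $\rho\in(r/4,r/2)$ be a point where $\psi$ is differentiable, and let $p$ attain the minimum. Then $p\in U$ and $c<L(p)<c+\eta$. The zero vector is not $\varepsilon$-supporting and does not satisfy (4), so $p$ is not a local minimizer of $L$. Hence $\|p-z\|=\rho$.

We have $L(w)\ge\psi(\|w-z\|)$ for all $w$, with equality at $w=p$. Therefore

$$v=|\psi'(\rho)|\,u\in\hat\partial L(p),\qquad\text{where }u=(z-p)/\rho.$$

Suppose that $v$ is not $\varepsilon$-supporting for any such $\rho$. By (4), the nonincreasing function $\varphi(\psi(\cdot)-c)$ then has derivative at most $-1$ almost everywhere on $(r/4,r/2)$. It thus decreases by at least $r/4$ on this interval, which proves (i).

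Otherwise, choose $\rho$ for which $v$ is $\varepsilon$-supporting at $p$. We have $\delta(p)\ge\delta(z)/2$, so every $w$ in (16) satisfies $L(w)<L(p)$ and

$$\|w-p\|\le\frac{\delta(z)}{4\varepsilon}+\frac{\delta(z)}2\le\frac{\delta(p)}\varepsilon.$$

By (5),

$$\langle u,w-z\rangle=\langle u,w-p\rangle-\rho\le\varepsilon\|w-z\|-(1-\varepsilon)\rho.$$

Since $(1-\varepsilon)\rho\ge r/8$, we obtain (ii). □

### 3.3 Finite length of the iterates

Choose an integer $M\ge64\Theta^2$, and set

$$C=C_d\Big(\frac1{4M}\Big),\qquad A=21MC,\qquad Q=1+2\Theta,\qquad D=2AQ.$$

Then choose an integer $P>(1+4A)^d$, and set

$$K=QD^P,\qquad \varepsilon_0=\frac1{16K}. \tag{17}$$

These constants depend only on $d$ and $b/a$.

Assume that $L$ has the restricted KL property of order $\varepsilon_0$ at $z^*$, and let $\varrho$ be as in Section 3.2. Fix $\bar k\ge1$ such that $s_k\le\frac12$ and $H_k<c+\eta$ for all $k\ge\bar k$. For these $k$, write

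$$\sigma_k=\delta(z_k)+e_k,\qquad \varphi_k=\varphi(H_k-c).$$

The next lemma bounds the length traveled before either $\sigma_k$ is halved or $\varphi_k$ drops by more than $\sigma_k$.

**Lemma 3.5** *Let $\bar k\le k<l$, and suppose that*

$$z_i\in B(z^*,\varrho),\qquad \sigma_i\ge\sigma_k/2,\qquad \varphi_k-\varphi_i\le\sigma_k\qquad\text{for }k\le i<l. \tag{18}$$

*Then $\ell(k,l)\le K\sigma_k/2$ and $\sigma_l\le K\sigma_k$.*

*Proof* Put $\sigma=\sigma_k$ and $T_i=\sigma+2\ell(k,i)$. Let $p$ be a point of $S$ nearest to $z_k$. For $i\ge k$ we have $\sigma_i\le T_i$ and $\|z_i-p\|\le T_i$. For $k\le i<l$, (15) gives $s_{i+1}\le\Theta\sigma_i$, and hence

$$T_{i+1}\le QT_i. \tag{19}$$

It suffices to prove that $T_l\le K\sigma$. This follows from (19) if $\sigma=0$ or $T_{l-1}<D^P\sigma$. Suppose, for a contradiction, that neither holds.

For $1\le\nu\le P$, let $q_\nu$ be the first index with $T_{q_\nu}\ge D^\nu\sigma$. Then $k<q_\nu<l$ and

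$$D^\nu\sigma\le T_{q_\nu}<QD^\nu\sigma. \tag{20}$$

In particular, the points $p,z_k,\dots,z_{q_P}$ are within distance $K\sigma$ of one another. For $k<q\le q_P$, define

$$Z_q=\operatorname{conv}\{p,z_q,z_{q+1},\dots,z_{q_P}\},\qquad \Gamma_q=\max_{k\le j\le q}\operatorname{dist}(z_j,Z_q).$$

In Steps 1 and 2 we prove that

$$T_q\le A(\Gamma_q+\sigma). \tag{21}$$

*Step 1: reduction to the approximate hyperplanes.* Fix $q$ and write $\ell=\ell(k,q)$. For $k\le i<q$, put

$$i^+=\min\{i+M,q\},\qquad r_i=\operatorname{dist}(z_i,S_{i^+})\le\delta(z_i).$$

Each $s_j$ with $k^+<j\le q$ occurs in exactly $M$ of the sums $\ell(i,i^+)$. Thus

$$M\ell\le\sum_{i=k}^{q-1}\ell(i,i^+)+M\ell(k,k^+).$$

Using (15) and $\Theta\le\sqrt M/8$, we get

$$8\ell\le\sum_{i=k}^{q-1}(e_i+r_i)+M\sigma.$$

Here $\sum_ie_i\le2\ell+2\sigma$. The indices with $\delta(z_i)\le e_i$ therefore contribute at most $2\ell+2\sigma$ to $\sum_ir_i$. By (18), the indices with $r_i\le4(\varphi_i-\varphi_{i^+})$ contribute at most $4M\sigma$. If $J$ is the set of the remaining indices, then

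$$\ell\le\frac14\sum_{i\in J}r_i+3M\sigma. \tag{22}$$

*Step 2: application of Lemma 2.2.* For $i\in J$ we have $\delta(z_i)>\sigma_i/2\ge\sigma/4$, so $\delta(z_i)/(4\varepsilon_0)>K\sigma$. Lemma 3.4, with $t=H_{i^+}$ and $t'=H_i$, provides a unit vector $u_i$ such that

$$\frac{r_i}8+\langle u_i,w-z_i\rangle\le\varepsilon_0\|w-z_i\|\le\frac\sigma{16}\qquad\text{for }w\in\{p,z_{i^+},\dots,z_{q_P}\}. \tag{23}$$

The left side is affine in $w$, so it is at most $\sigma/16$ on all of $Z_q$.

Split $J$ into residue classes modulo $M$. For $i,j$ in the same class, set

$$m_{ij}=\frac{r_i}8+\varepsilon_0\ell(k,i)-\varepsilon_0\ell(k,j)+\langle u_i,z_j-z_i\rangle.$$

If $i<j$, then $j\ge i^+$, and the first inequality in (23) gives $m_{ij}\le0$. For arbitrary $i,j$, comparison of $z_j$ with its nearest point in $Z_q$ gives

$$m_{ij}\le\frac\sigma{16}+\Gamma_q+\varepsilon_0\ell\le\Gamma_q+\sigma.$$

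The polygon through the points of one class has length at most $\ell$. We apply Lemma 2.2 to each class with $\tau=1/(4M)$ and add the results:

$$\sum_{i\in J}r_i\le2\ell+8MC(\Gamma_q+\sigma).$$

With (22), this gives $\ell\le4MC(\Gamma_q+\sigma)+6M\sigma$, and (21) follows.

*Step 3: counting directions.* By (20), $T_{q_\nu}\ge2A\sigma$. So (21) provides an index $j_\nu\in[k,q_\nu]$ with

$$\operatorname{dist}(z_{j_\nu},Z_{q_\nu})\ge\frac{T_{q_\nu}}{2A}. \tag{24}$$

Since $p\in Z_{q_\nu}$, we can write $z_{j_\nu}=p+\rho_\nu v_\nu$, where $\|v_\nu\|=1$ and $QD^{\nu-1}\sigma\le\rho_\nu\le T_{q_\nu}$.

Let $\nu<\nu'$. By (20), $\rho_{\nu'}>T_{q_\nu}\ge\rho_\nu$. This forces $j_{\nu'}>q_\nu$, so $Z_{q_\nu}$ contains the segment $[p,z_{j_{\nu'}}]$. In particular, it contains $p+\rho_\nu v_{\nu'}$. Now (24) gives

$$\|v_\nu-v_{\nu'}\|\ge\frac1{2A}.$$

A comparison of volumes shows that there are at most $(1+4A)^d$ unit vectors with this mutual separation. This contradicts the choice of $P$. □

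**Theorem 3.1** (Convergence) *Assume (H1)-(H5), and let $z^*$ be a cluster point of a sequence $\{z_k\}$ generated by (2)-(3). Suppose that $L$ has the restricted KL property of order $\varepsilon_0$ at $z^*$, where $\varepsilon_0$ is given by (17). Then*

- (i) *$\sum_k\|z_{k+1}-z_k\|<\infty$, and for all large $k$,*

$$\sum_{i>k}s_i\le K(\sigma_k+K\varphi_k); \tag{25}$$

- (ii) *$\{z_k\}$ converges to $z^*$, which is a critical point of $L$.*

*Proof* Along a subsequence that tends to $z^*$, both $\sigma_k$ and $\varphi_k$ tend to zero. Hence there is $k\ge\bar k$ with

$$\|z_k-z^*\|+K(\sigma_k+K\varphi_k)<\varrho. \tag{26}$$

Let $N>k$, and suppose that $z_i\in B(z^*,\varrho)$ for $k\le i<N$. Set $k_0=k$. As long as $k_j<N$, let $k_{j+1}$ be the first $i>k_j$ for which

$$\sigma_i<\sigma_{k_j}/2,\qquad\text{or}\qquad \varphi_{k_j}-\varphi_i>\sigma_{k_j},\qquad\text{or}\qquad i=N.$$

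Lemma 3.5 applies to each pair $(k_j,k_{j+1})$. If $k_{j+1}<N$, one of the first two conditions holds, and in either case

$$\sigma_{k_{j+1}}\le\tfrac12\sigma_{k_j}+K(\varphi_{k_j}-\varphi_{k_{j+1}}).$$

Summation gives $\sum_{k_j<N}\sigma_{k_j}\le2\sigma_k+2K\varphi_k$. By Lemma 3.5 again,

$$\ell(k,N)\le K(\sigma_k+K\varphi_k).$$

Then (26) shows that $z_N\in B(z^*,\varrho)$. By induction, the last estimate holds for all $N>k$.

Thus the sequence has finite length and converges to its cluster point $z^*$, which is critical by Lemma 3.3. It follows that (26), and hence (25), holds for all large $k$. □

**Remark 3.1** In [1, Theorem 3.1], the key function $H(z,w)=L(z)+m_1\|z-w\|^2$ is assumed to be KL. Since $H(z,z)=L(z)$ and $\partial H(z,z)=\partial L(z)\times\{0\}$, this makes $L$ a KL function. So that theorem corresponds to case (i) of Lemma 2.1. Cases (ii) and (iii) contain functions that are not KL. For example, case (ii) contains the convex counterexamples of [10, 11] composed with any $C^1$ diffeomorphism.

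**Remark 3.2** The algorithm enters the proof only through (12), (14) and the inequality $L(z_k)\le H_k$. With $H_k=L(z_k)$, these also hold near $z^*$ for any sequence that satisfies the sufficient decrease and relative error conditions of [4], provided that $L$ is semiconvex near $z^*$. Theorems 3.1 and 4.1 therefore apply to such sequences as well.

## 4 The curvature criterion

Let $\omega:(0,\infty)\to[0,\infty)$ be nonincreasing. We say that $F$ satisfies *condition* $(\mathrm C_\omega)$ *at* $\bar z$ if the following hold:

- $F$ is Lipschitz near $\bar z$;
- there is an embedded $C^1$ submanifold $\Sigma\ni\bar z$, without boundary, on which $F\le F(\bar z)$;
- every $z$ near $\bar z$ with $F(z)>F(\bar z)$ is noncritical and satisfies

$$\kappa_F(z)\le\omega\big(\operatorname{dist}(z,\Sigma)\big). \tag{27}$$

The manifold can have any dimension. It may be a manifold of minimizers, the boundary of a smooth sublevel set, or the single point $\bar z$.

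### 4.1 Sufficiency of the integral condition

Condition (27) is infinitesimal. By contrast, (5) concerns a ball that reaches $S$, and the curvature bound may be unbounded on that ball. We pass from one to the other by studying shortest paths inside sublevel sets, an idea familiar from Tietze's theorem on locally convex sets [23].

**Lemma 4.1** *Suppose that $F$ satisfies $(\mathrm C_\omega)$ at $\bar z$ and that $\int_0^1\omega<\infty$. Let $0<\varepsilon\le\frac12$. If $z$ is close enough to $\bar z$ and $F(z)>F(\bar z)$, then every $v\in\partial F(z)$ is $\varepsilon$-supporting at $z$.*

*Proof* Take $\bar z=0$, and put $\theta=\varepsilon/18$ and $\tilde\omega(t)=\omega(t/4)+1$. Let $\Pi$ be the orthogonal projection onto the normal space of $\Sigma$ at $0$. Near $0$, the manifold is the graph of a $C^1$ map $\psi$ over its tangent space, with $\psi(0)=0$ and $D\psi(0)=0$. Set

$$\xi(p)=\Pi p-\psi(p-\Pi p).$$

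Choose $r>0$ so small that, on $B(0,r)$, the requirements of $(\mathrm C_\omega)$ hold, the map $\xi-\Pi$ is $\theta$-Lipschitz, and

$$\operatorname{dist}(\cdot,\Sigma)\le\|\xi\|\le2\operatorname{dist}(\cdot,\Sigma),\qquad \int_0^{2r}\tilde\omega\le\frac{\theta^2}{36}. \tag{28}$$

Let $F(z)>F(0)$ and $(1+2/\varepsilon)\|z\|<r$. Let $w$ satisfy $F(w)<F(z)$ and $\rho:=\|w-z\|\le\delta(z)/\varepsilon$. Since $\Sigma\subset S$, we have $\rho\le\|\xi(z)\|/\varepsilon$.

The set

$$\mathcal K=\{p:\|p-z\|\le2\rho,\ F(p)\ge F(z)\}$$

is a compact subset of $B(0,r)$, on which $\|\xi\|\ge\xi_0$ for some $\xi_0>0$. By (6), (27), (28) and compactness, there is $h_0>0$ such that

$$\langle u,q-p\rangle\le\tfrac12\tilde\omega(\|\xi(p)\|)\,\|u\|\|q-p\|^2 \tag{29}$$

whenever $p\in\mathcal K$, $u\in\partial F(p)$, $\|q-p\|\le h_0$ and $F(q)\le F(p)$. Write $\Omega=\tilde\omega(\xi_0)$.

*Step 1: an optimal polygon.* Let $N$ be large and $h=\rho/N$. For a polygon $p_0=z,p_1,\dots,p_N=w$, define the velocities and the energy by

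$$a_i=\frac{p_{i+1}-p_i}h,\qquad \mathcal E=\frac1N\sum_{i=0}^{N-1}\|a_i\|^2.$$

The polygons with $\mathcal E\le4$ form a nonempty compact set. Their vertices lie within $2\rho$ of $z$, and their edges have length at most $2\rho/\sqrt N\le h_0$.

Among these polygons, first minimize $s=\max_iF(p_i)$, and then minimize $\mathcal E$. We have $s\ge F(z)$. The resulting polygon has the least energy among all $N$-edge polygons from $z$ to $w$ with vertices in $[F\le s]$.

Varying one interior vertex shows that $a_i-a_{i-1}$ is normal to $[F\le s]$ at $p_i$. If this vector is nonzero, then $F(p_i)=s$, so $p_i\in\mathcal K$. Its direction $n_i$ is then a normalized element of $\partial F(p_i)$. Apply (29) with $q=p_{i+1}$ and with $q=p_{i-1}$, and add. This gives

$$\|a_i-a_{i-1}\|\le\frac h2\,\omega_i\big(\|a_i\|^2+\|a_{i-1}\|^2\big),\qquad \omega_i:=\tilde\omega\big(\max\{\|\xi(p_i)\|,\xi_0\}\big)\le\Omega. \tag{30}$$

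*Step 2: the speed.* By (30), $\sum_i\|a_i-a_{i-1}\|\le4\rho\Omega$. Since some $a_i$ has norm at most $2$, all the $a_i$ are bounded independently of $N$. Hence $\|a_i-a_{i-1}\|=O(h)$. When $a_i\ne a_{i-1}$, (29) also gives

$$-O(h)\le\langle n_i,a_{i-1}\rangle\le\langle n_i,a_i\rangle\le O(h).$$

It follows that $\|a_i\|^2-\|a_{i-1}\|^2=O(h^2)$, so $\max_i\|a_i\|^2\le4+O(h)$. We now fix $N$ so large that $\|a_i\|\le3$ for all $i$ and $18h\Omega\le\theta/2$. Then

$$\|a_j-a_0\|\le9h\sum_{i=1}^j\omega_i. \tag{31}$$

*Step 3: the polygon is almost straight.* We show by induction that $\|a_j-a_0\|\le\theta$ for all $j<N$. Suppose that this holds for all indices $i<j$. For these indices,

$$\|\xi(p_{i+1})-\xi(p_i)-h\Pi a_0\|\le4\theta h.$$

*Case 1.* $\|\Pi a_0\|\le5\theta$. Then $\|\xi(p_i)\|\ge\|\xi(z)\|-9\theta\rho\ge\|\xi(z)\|/2$ for $i\le j$. By (31), (28) and the monotonicity of $\tilde\omega$,

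$$\|a_j-a_0\|\le9\rho\,\tilde\omega\big(\|\xi(z)\|/2\big)\le\frac1\theta\int_0^{2r}\tilde\omega\le\theta.$$

*Case 2.* $\|\Pi a_0\|>5\theta$. The numbers $t_i=\langle\xi(p_i),\Pi a_0\rangle/\|\Pi a_0\|$, $i\le j$, increase by at least $\theta h$ at each step, and $|t_i|\le\|\xi(p_i)\|\le2r$. We treat the nonnegative and the negative $t_i$ separately. In each group, bound the term nearest to zero by $\Omega$, and compare the other terms with an integral. This gives

$$\|a_j-a_0\|\le18h\Omega+\frac{18}\theta\int_0^{2r}\tilde\omega\le\theta.$$

*Step 4: the level of the polygon.* The average of the $a_i$ is the unit vector $e=(w-z)/\rho$. By Step 3, $\|a_0-e\|\le\theta$ and $\mathcal E\le(1+2\theta)^2<4$.

Suppose that $s>F(z)$. The vertices at level $s$ are then interior vertices. They are noncritical, so none of them is a local minimizer of $F$. Moving them slightly, we can lower $s$ while keeping $\mathcal E<4$, which is a contradiction.

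Hence $s=F(z)$, and in particular $F(p_1)\le F(z)$. For $v\in\partial F(z)$, (29) gives $\langle v,a_0\rangle\le\frac92h\Omega\|v\|\le\theta\|v\|$. Therefore $\langle v,e\rangle\le2\theta\|v\|\le\varepsilon\|v\|$. Finally, $v\ne0$ because $z$ is noncritical. □

**Theorem 4.1** (Curvature criterion) *Assume (H1)-(H5), and let $z^*$ be a cluster point of a sequence $\{z_k\}$ generated by (2)-(3). If $L$ satisfies $(\mathrm C_\omega)$ at $z^*$ for a nonincreasing $\omega$ with $\int_0^1\omega<\infty$, then $\{z_k\}$ has finite length and converges to the critical point $z^*$.*

*Proof* By Lemma 4.1, $L$ has the restricted KL property of every order at $z^*$. Apply Theorem 3.1. □

### 4.2 Necessity of the integral condition

We now construct level curves that turn from almost horizontal to almost vertical, and back, at infinitely many heights above a line of minimizers. Each turn in the concave direction uses about one unit of $\int\omega$.

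**Theorem 4.2** (Sharpness) *Let $\omega:(0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^1\omega=\infty$. Let $\lambda>0$ and $\bar\alpha\in\mathbb R$ satisfy $2\lambda|\bar\alpha|<1$. Consider (2)-(3) with*

$$n=m=1,\qquad f=g=0,\qquad \lambda_k=\mu_k=\lambda,\qquad \alpha_k=\beta_k=\bar\alpha.$$

*There are a nonnegative function $R\in C^\infty(\mathbb R^2)$ with zero set $\Sigma=\mathbb R\times\{0\}$ and a starting point such that*

- (i) *the iterates are bounded, and their cluster points form a segment of $\Sigma$ of length one;*
- (ii) *$L=R$ satisfies $(\mathrm C_\omega)$ at every cluster point.*

*Proof* Multiplying the subproblems by $\lambda$, we may assume that $\lambda=1$. Put $\vartheta=2|\bar\alpha|<1$.

*Step 1: the level sets.* Choose $\frac1{10}\ge t_0>t_1>\cdots$ tending to zero such that $\omega\ge1$ on $(0,t_0]$ and $\int_{J_j}\omega>1$ for all $j\ge0$, where

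$$I_j=[t_{2j+1},t_{2j}],\qquad J_j=[t_{2j+2},t_{2j+1}].$$

Let $\chi:(0,\infty)\to[-1,1]$ be smooth, with $\chi=(-1)^j$ on $J_j$ and $\chi=1$ on $[t_1,\infty)$. We construct a smooth function $\gamma$ with $\gamma'>0$ and set

$$G(x,y)=\gamma(y)+x\chi(y),\qquad y>0.$$

By (7), $\kappa_G$ is the negative part of

$$\frac{G_{xx}G_y^2-2G_{xy}G_xG_y+G_{yy}G_x^2}{\|\nabla G\|^3}. \tag{32}$$

On $I_j$, let $\gamma'$ be a constant $N_j\ge1/|I_j|$. We take $N_j$ so large that, on $[-3,3]\times I_j$, we have $G_y\ge2$ and (32) is at least $-1$. On $[t_0,\infty)$, let $\gamma'=N_0$.

On $J_j$, expression (32) equals $\nu'$, where $\nu=\gamma'/\sqrt{1+\gamma'^2}$. So it suffices to prescribe $\nu$ there, with values in $(0,1)$. Put $\nu_j=N_j/\sqrt{1+N_j^2}$.

Since $\int_{J_j}\omega>1$, there is a smooth function $Z$ that rises from $0$ to $1$ on a compact subinterval of the interior of $J_j$ and satisfies $0\le Z'\le\omega$. Let $\tilde Z$ be a smooth nondecreasing function that rises from $0$ to $1$ on another such subinterval, strictly to the right of the first. For $0\le\zeta<1$, set

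$$\nu=\nu_{j+1}(1-Z)+\nu_j\big((1-\zeta)Z+\zeta\tilde Z\big).$$

Then $0<\nu<1$ and $\nu'\ge-\omega$, and $\gamma'$ joins smoothly with its values on $I_j$ and $I_{j+1}$. The integral $\int_{J_j}1/\gamma'$ is continuous in $\zeta$. It is less than $1$ at $\zeta=0$ and tends to infinity as $\zeta\to1$. We choose $\zeta$ so that

$$\int_{J_j}\frac{dy}{\gamma'(y)}=1. \tag{33}$$

We now have $\gamma(y)\to-\infty$ as $y\downarrow0$. Moreover, for $|x|\le3$ we have $G_y>0$, and $\kappa_G(x,y)\le\omega(y)$ when $0<y\le t_0$.

For $|x|\le3$ and $y>0$, define

$$W=G_x/G_y,\qquad W_0=\chi/\gamma',\qquad \Xi(y)=\int_{t_0}^yW_0.$$

Then $|W(x,y)-W_0(y)|\le1$. By (33), $\Xi$ changes monotonically by $\pm1$ across each $J_j$, with alternating signs. Its total variation over all the $I_j$ is at most $t_0/2$. Hence $|\Xi|\le1+t_0/2$ on $(0,t_0]$, and the limit values of $\Xi(y)$ as $y\downarrow0$ form a segment of length one.

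*Step 2: the function.* Choose a positive function $\tau$ on $(0,1]$ such that

- $\tau(y)\le y/10$;
- $\tau$ is Lipschitz with constant $(1-\vartheta)/2$;
- $W_0$ varies by at most $1$ on $[y-2\tau(y),y+2\tau(y)]$.

By local uniform continuity of $W_0$, we can take for $\tau$ the integral from $0$ of a sufficiently small positive nondecreasing function.

Let $E(t)=e^{-1/t}$ for $t>0$ and $E(t)=0$ otherwise. Define

$$R(x,y)=\sum_{j\ge0}c_jE\big(G(x,|y|)+j\big)\quad(y\ne0),\qquad R(x,0)=0.$$

Each term vanishes in a neighborhood of $\Sigma$ and is smooth on $\mathbb R^2$. We can therefore choose summable $c_j>0$ so small that $R\in C^\infty(\mathbb R^2)$ and

$$\sqrt{2R(x,y)}\le\frac{1-\vartheta}2\,\tau(y),\qquad |R_{xy}|\le1\qquad\text{on }[-3,3]\times(0,1]. \tag{34}$$

Off $\Sigma$, we have $R(x,y)=\Phi(G(x,|y|))$ with $\Phi>0$ and $\Phi'>0$. Such a composition does not change the concave curvature. Thus $R$ satisfies $(\mathrm C_\omega)$ at every point of $[-2,2]\times\{0\}$. Also, $R_y>0$ and $R_x=WR_y$ for $|x|\le3$ and $y>0$.

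*Step 3: the iterates.* Start from $z_{-1}=z_0=(0,t_0)$, and set

$$(X_k,Y_k)=\frac{z_k+\bar\alpha z_{k-1}}{1+\bar\alpha}.$$

This point lies within $s_k$ of $z_k$. We prove by induction that

$$|x_k|\le2,\qquad 0<y_k\le2t_0,\qquad s_k\le\tau(y_k). \tag{35}$$

Assume (35) up to the index $k$. Since $R\ge0$, (13) gives $s_{k+1}^2\le2R(z_k)+\vartheta s_ks_{k+1}$. By (34),

$$s_{k+1}\le\vartheta s_k+\sqrt{2R(z_k)}\le\frac{1+\vartheta}2\,\tau(y_k).$$

Hence $|x_{k+1}|\le3$ and $0<y_{k+1}<1$, and the Lipschitz bound on $\tau$ gives $s_{k+1}\le\tau(y_{k+1})$.

The optimality conditions for (2)-(3) read

$$(1+\bar\alpha)(X_{k+1}-X_k)=-R_x(x_{k+1},y_k),\qquad (1+\bar\alpha)(Y_{k+1}-Y_k)=-R_y(z_{k+1})<0. \tag{36}$$

Thus $0<\frac9{10}y_{k+1}\le Y_{k+1}<Y_k\le t_0$, and in particular $y_{k+1}\le2t_0$. From

$$|y_{i+1}-y_i|\le(1+\bar\alpha)(Y_i-Y_{i+1})+\tfrac12|y_i-y_{i-1}|$$

we obtain $\sum_{i\le k}|y_{i+1}-y_i|\le2(1+\bar\alpha)t_0$. So (34) and (36) give

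$$X_{i+1}-X_i=W(z_{i+1})(Y_{i+1}-Y_i)+\epsilon_i,\qquad \sum_{i\le k}|\epsilon_i|\le2t_0. \tag{37}$$

The numbers $Y_i$, $Y_{i+1}$ and $y_{i+1}$ lie within $2\tau(y_i)$ of $y_i$. Therefore

$$|W(z_{i+1})-W_0(y)|\le2\qquad\text{for }y\in[Y_{i+1},Y_i]. \tag{38}$$

By (37) and (38), the sequence $X_i-\Xi(Y_i)$, $0\le i\le k+1$, starts at zero and has total variation at most $4t_0$. It follows that

$$|x_{k+1}|\le1+\frac{t_0}2+4t_0+s_{k+1}\le2.$$

This completes the induction.

*Step 4: the cluster points.* The decreasing sequence $\{Y_k\}$ tends to zero. Otherwise $R_y(z_{k+1})$ would be bounded away from zero, contrary to (36). Hence $y_k\to0$ and $s_k\to0$. By the bound on the total variation, $x_k-\Xi(Y_k)$ converges.

By (37) and (38), the oscillation of $\Xi$ on $[Y_{k+1},Y_k]$ is at most

$$|X_{k+1}-X_k|+|\epsilon_k|+2(Y_k-Y_{k+1}),$$

which tends to zero. So $\{\Xi(Y_k)\}$ has the same limit values as $\Xi(y)$ for $y\downarrow0$. The cluster points of $\{z_k\}$ thus form a segment of length one in $[-2,2]\times\{0\}$. □

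**Remark 4.1** Let $\omega$ be nonincreasing, with $\omega(t)=t^{-1}(\log(1/t))^{-p}$ for small $t$. Then $(\mathrm C_\omega)$ guarantees convergence exactly when $p>1$. In particular, a concave curvature of order $o(1/\operatorname{dist}(\cdot,\Sigma))$ is not enough.

## 5 Conclusion

Under (H1)-(H5), inertial proximal alternating minimization converges with finite length as soon as the restricted KL property of order $\varepsilon_0$ holds at one cluster point. The KL inequality is thus needed only for the subgradients that do not approximately support their sublevel sets. For nonincreasing $\omega$, condition $(\mathrm C_\omega)$ at a cluster point guarantees convergence if and only if

$$\int_0^1\omega(t)\,dt<\infty,$$

and this threshold is the same with and without inertia.

The constant $K$ grows very quickly with the dimension, and we have not tried to optimize it. We also do not know whether the manifold $\Sigma$ in Theorem 4.1 can be replaced by the whole set $[L\le L(z^*)]$ when that set has no regularity.
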